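# Proving the Power of Horn Clause Linearization by Commuting Consequence Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Fioravanti, Pettorossi, and Proietti introduced a transformation, called *linearization*, for sets of constrained Horn clauses over the integers whose only nonlinear clauses are goals. Their main result is that it terminates, preserves satisfiability, and strictly enlarges the class of clause sets solvable in linear arithmetic. We give a short proof that needs no correctness theorem for unfold/fold transformations and no solver computation. Equisatisfiability and preservation of solvability both follow from one identity between immediate consequence operators. For strictness we use the authors' Fibonacci example: its clauses force a relation that linear arithmetic cannot define, whereas their linearized form has an explicit quantifier-free solution. As in the authors' later work, solutions may contain existential quantifiers. We show that preservation of solvability is false without this convention.

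**Keywords:** Program verification, Constrained Horn clauses, Linearization, Immediate consequence operator.

## 1 Introduction

A common way of proving a Hoare triple is to encode it by *constrained Horn clauses* and then to look for a model of those clauses that is definable in linear arithmetic (*LA*). Clauses with such a model are called *LA-solvable*. A recursive specification relates several executions of a program, and hence gives rise to *nonlinear* goals, whose bodies contain several atoms. The relation among the executions may be definable in *LA* even when the behaviour of a single execution is not.

To exploit this fact, De Angelis et al. (2015), hereafter DFPP, designed a transformation LIN that introduces predicates for conjunctions of atoms. Their main result, which consists of their Theorems 2, 4, and 5 and the conclusion of their Section 4, is as follows. Here *LA*-solutions may contain existential quantifiers (see Section 2).

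**Main Theorem.** *Let $L$ be a finite set of linear clauses and $G$ a finite set of nonlinear goals, all over the integers.*

1. *LIN terminates on $L\cup G$, and its output $S$ consists of linear clauses.*
2. *$L\cup G$ is satisfiable iff $S$ is satisfiable.*
3. *If $L\cup G$ is LA-solvable, then so is $S$.*
4. *The converse of Point 3 fails. The clauses for the Fibonacci specification are satisfiable and not LA-solvable, while the output of the run of LIN considered by DFPP is LA-solvable.*

The original proof obtains Point 2 from the general theory of unfold/fold transformations (Etalle and Gabbrielli 1996), and Point 3 from a separate analysis of the derived clauses. For Point 4 it gives a geometric argument, written out for convex constraints only, and it relies on a solver for the positive half.

In this paper we read every set of clauses as an operator on interpretations. Let $P$ be the definite clauses of $L$, let $D$ be the definitions introduced by LIN, and let $Q$ be the clauses derived from them. We show that

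$$Q\circ D=D\circ P,$$

and similarly for the goals. Applied to a model, this identity gives Point 3 and one half of Point 2. Iterated from the empty set, it gives the other half. Point 4 is then settled by two short direct arguments.

Section 2 fixes the notation. Section 3 proves that the Fibonacci clauses are not *LA*-solvable, and Section 4 proves the rest of the Main Theorem. Section 5 discusses earlier work. The Appendix, on which the proof does not depend, corrects two statements of DFPP.

## 2 Reading Constrained Horn Clauses as Operators

A *constraint* is a quantifier-free formula of linear arithmetic over $\mathbb Z$. An *atom* is an uninterpreted predicate applied to linear terms. A *clause* has the form $H\leftarrow c,B$, where $c$ is a constraint and $B$ is a finite list of atoms. The clause is *definite* if $H$ is an atom, and it is a *goal* if $H$ is *false*. It is *linear* if $B$ has at most one atom.

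A *ground instance* of a clause is obtained by giving its variables integer values that satisfy $c$, evaluating all terms, and erasing $c$. An *interpretation* is a set of ground atoms, and never contains *false*. For a set $S$ of clauses and an interpretation $I$ we put

$$S(I)=\{H \mid H\leftarrow B \text{ is a ground instance of a clause of } S,\ \text{and } B\subseteq I\}.$$

For a single clause $C$ we write $C(I)$. This *immediate consequence operator* is monotone, and $I$ is a *model* of $S$ iff $S(I)\subseteq I$. For a set of goals the latter condition means $S(I)=\emptyset$. A set of clauses is *satisfiable* if it has a model.

If $P$ is a set of definite clauses, the sets $P^n(\emptyset)$ form an increasing chain, contained in every model of $P$. Since bodies are finite, their union $M(P)$ is itself a model, the *least* one.

A set of clauses is *LA-solvable* if it has a model in which every predicate is defined by a formula $\exists \bar Y.\,c$, with $c$ a constraint. These formulas form an *LA-solution*. This is the convention of De Angelis et al. (2018). DFPP do not display the quantifiers, but their proof of Point 3 uses them implicitly, and Proposition 1 in the Appendix shows that they are necessary. Point 4 will be proved under both readings.

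We use one classical fact (Ginsburg and Spanier 1966): *every set of natural numbers that is first order definable in $(\mathbb Z,+,<)$ is ultimately periodic.*

**Example 1 (Fibonacci Numbers).** Consider the loop `while (n>0) {t=u; u=u+v; v=t; n=n-1}`, started with `u=1`, `v=0`, and `t=0`. DFPP describe it by the following clauses, where we shorten their predicate name `r_fibonacci` to $\mathit{rf}$:

$$
\begin{array}{ll}
E1. & \mathit{rf}(N,F)\leftarrow N\ge 0,\ U=1,\ V=0,\ T=0,\ r(N,U,V,T,X,F,Y,Z)\\
E2. & r(N,U,V,T,N,U,V,T)\leftarrow N\le 0\\
E3. & r(N,U,V,T,X,F,Y,Z)\leftarrow N\ge 1,\ r(N-1,U+V,U,U,X,F,Y,Z)
\end{array}
$$

The specification yields six goals. Each line below stands for two goals, one with $>$ and one with $<$:

$$
\begin{array}{ll}
G1,G2. & \mathit{false}\leftarrow F\gtrless 1,\ \mathit{rf}(0,F)\\
G3,G4. & \mathit{false}\leftarrow F\gtrless 1,\ \mathit{rf}(1,F)\\
G5,G6. & \mathit{false}\leftarrow s,\ F_3\gtrless F_1+F_2,\ \mathit{rf}(N_1,F_1),\ \mathit{rf}(N_2,F_2),\ \mathit{rf}(N_3,F_3)
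\end{array}
$$

Here $s$ abbreviates $N_1\ge0\wedge N_2=N_1+1\wedge N_3=N_2+1$. We denote these nine clauses by *Fib*. □

## 3 A Specification with No *LA*-Solution

The goals of *Fib* leave no room for approximating the relation $\mathit{rf}$.

**Theorem 1 (Limitation of *LA*-Solving).** *Fib is not LA-solvable.*

*Proof.* Let $I$ be a model of *Fib*. By $E2$, $E3$, and induction on $n\ge0$, for all $u,v,t$ the set $I$ contains an atom $r(n,u,v,t,\ldots)$. Hence, by $E1$, for every $n\ge0$ it contains an atom $\mathit{rf}(n,f)$.

Goals $G1$–$G4$ force $f=1$ for $n=0,1$, and goals $G5$, $G6$ force the Fibonacci recurrence. By induction, for $n\ge 0$ we have $\mathit{rf}(n,f)\in I$ iff $f$ is the $n$-th Fibonacci number. Thus $\exists N\,(N\ge0\wedge\mathit{rf}(N,F))$ defines in $I$ the set of Fibonacci numbers. This set is infinite and has unbounded gaps, so it is not ultimately periodic. Therefore $\mathit{rf}$ is not definable in *LA*. □

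Clauses $E1$–$E3$ serve only to make $\mathit{rf}$ total on $n\ge0$. Hence the same proof applies to the set $\mathit{PC}_{\mathit{fibonacci}}$ of DFPP, in which $\mathit{rf}$ is defined through an interpreter.

## 4 Proving That Linearization Increases the Power of *LA*-Solving

### 4.1 LIN: The Transformation

Let $L$ and $G$ be as in the Main Theorem, and let $P$ be the set of definite clauses of $L$. The predicates of $L\cup G$ are called *old*. LIN keeps a set $D$ of *definitions*, initially empty, and a worklist, initially $G$. While the worklist is not empty, it removes a clause $C$ from it and performs two steps.

**Unfolding.** Let $C$ be $H\leftarrow c,A_1,\ldots,A_k$. For each choice of clauses $K_i\leftarrow c_i,B_i$ of $P$, renamed apart and with $K_i$ having the predicate of $A_i$, form

$$H\leftarrow c,\ A_1=K_1,\ c_1,\ \ldots,\ A_k=K_k,\ c_k,\ B_1,\ldots,B_k,$$

where $A_i=K_i$ equates corresponding arguments. Discard the clauses with unsatisfiable constraints. Rewrite each remaining clause, without changing its ground instances, so that the arguments of its body atoms are variables. Call the resulting set $\mathit{Unf}_C$.

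**Definition & Folding.** Replace each clause $H\leftarrow e,B$ of $\mathit{Unf}_C$ with nonempty $B$ by $H\leftarrow e,\mathit{new}(\bar X)$. Here $\bar X$ lists the variables of $B$ that also occur in $H$ or $e$, and $\mathit{new}(\bar X)\leftarrow B$ is a definition in $D$, up to renaming of variables. If $D$ has no such definition, create one with a fresh predicate, and add it to $D$ and to the worklist. Clauses with empty $B$ are kept as they are, as in the worked example of DFPP. Call the resulting set $\mathit{Fld}_C$.

The output is $S=L\cup Q\cup G'$, where

$$Q=\bigcup_{C\in D}\mathit{Fld}_C,\qquad G'=\bigcup_{C\in G}\mathit{Fld}_C.$$

Only new predicates occur in $Q\cup G'$. The rewriting step leaves some freedom, and the results of the next subsection hold however it is used.

### 4.2 Correctness and Monotonicity

**Lemma 1 (Commutation).** *At the end of any run of LIN, for every interpretation $I$ of the old predicates,*

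$$Q(D(I))=D(P(I))\qquad\text{and}\qquad G'(D(I))=G(P(I)).$$

*Proof.* We show that every $C\in D\cup G$ satisfies

$$\mathit{Fld}_C(D(I))=\mathit{Unf}_C(I)=C(P(I)).$$

The lemma follows by taking unions over $D$ and over $G$.

For the first equality, let $H\leftarrow e,B$ be folded using $\mathit{new}(\bar X)\leftarrow B$. This is the only clause for $\mathit{new}$ in $D$. So $\mathit{new}(\bar X)$ holds in $D(I)$ iff the other variables of $B$ can be given values that make $B$ true in $I$. Those variables occur neither in $H$ nor in $e$. Hence the folded clause yields from $D(I)$ the same heads that $H\leftarrow e,B$ yields from $I$. A clause with empty $B$ yields the same heads from every interpretation.

For the second equality, a ground instance of $C$ has its body in $P(I)$ iff each of its body atoms is the head of a ground instance of a clause of $P$ with body in $I$. Since the clauses are renamed apart, these instances combine into a ground instance of a clause of $\mathit{Unf}_C$ with the same head and with body in $I$. Every such instance arises in this way. □

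**Theorem 2 (Termination, Correctness, and Monotonicity).** *Points 1, 2, and 3 of the Main Theorem hold for every run of LIN.*

*Proof.* (*Termination and linearity*) Since $P$ is linear, unfolding never increases the number of body atoms. So no definition has more body atoms than the longest goal of $G$. These atoms have old predicates and variable arguments, and the head of the definition lists some of their variables without repetition. Up to renaming there are finitely many such definitions, and none is introduced twice. Thus LIN terminates. Its output is linear by construction.

(*From input to output*) Let $I$ be a model of $L\cup G$. Then $P(I)\subseteq I$, and Lemma 1 gives

$$Q(D(I))=D(P(I))\subseteq D(I),\qquad G'(D(I))=G(P(I))\subseteq G(I)=\emptyset .$$

Hence $I\cup D(I)$ is a model of $S$. In $D(I)$ each new predicate is an existentially quantified conjunction of old atoms, interpreted in $I$. So if $I$ is given by an *LA*-solution, then so is $I\cup D(I)$.

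(*From output to input*) Let $I\cup J$ be a model of $S$, where $I$ contains the old atoms and $J$ the new ones. Put $I_n=P^n(\emptyset)$. Definitions have nonempty bodies, so $D(I_0)=\emptyset\subseteq J$. If $D(I_n)\subseteq J$, then Lemma 1 gives

$$D(I_{n+1})=Q(D(I_n))\subseteq Q(J)\subseteq J,\qquad G(I_{n+1})=G'(D(I_n))\subseteq G'(J)=\emptyset .$$

By induction, $G(I_{n+1})=\emptyset$ for all $n$. Since bodies are finite, $M(P)$ satisfies $G$. It also satisfies the goals in $L$, because $M(P)\subseteq I$. Thus $M(P)$ is a model of $L\cup G$. □

### 4.3 Strictness

We return to *Fib*, with $G=\{G5,G6\}$ and $L$ consisting of the other seven clauses. We follow the run of DFPP, whose rewriting step lets the atoms for $r$ share the arguments that are forced to be equal. Let $R_i$ be the atom $r(N_i,U,V,V,X_i,F_i,Y_i,Z_i)$. The definitions introduced are

$$q_k\big(U,V,(N_i,F_i)_{i\le k}\big)\leftarrow R_1,\ldots,R_k\qquad(k=1,2,3).$$

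Up to the order of arguments, they are the predicates `new2`, `new3`, and `new1` of DFPP. Unfolding $G5$ and $G6$ by $E1$ and then folding gives the set $G'$:

$$\mathit{false}\leftarrow s,\ F_3\gtrless F_1+F_2,\ U=1,\ V=0,\ q_3\big(U,V,(N_i,F_i)_{i\le3}\big).$$

Unfolding the definition of $q_k$ amounts to choosing the set $\Delta\subseteq\{1,\ldots,k\}$ of positions where $E3$ is used, while $E2$ is used elsewhere. So $Q$ consists of the clauses

$$q_k\big(U,V,(N_i,F_i)_{i\le k}\big)\leftarrow \bigwedge_{i\notin \Delta}(N_i\le0\wedge F_i=U),\ \bigwedge_{i\in \Delta}N_i\ge1,\ q_{|\Delta|}\big(U+V,U,(N_i-1,F_i)_{i\in \Delta}\big).$$

The last atom is absent when $\Delta=\emptyset$. For readability we have substituted terms for the variables that name them.

**Theorem 3 (Strictness).** *The output $L\cup Q\cup G'$ of this run has a quantifier-free LA-solution.*

*Proof.* Let

$$\alpha(N,U,V,F)\ \equiv\ (N=0\to F=U)\wedge(N=1\to F=U+V),\qquad \beta\ \equiv\ (s\to F_3=F_1+F_2).$$

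We interpret:

- $\mathit{rf}(N,F)$ as $\alpha(N,1,0,F)$;
- $r(N,U,V,T,X,F,Y,Z)$ as $\alpha(N,U,V,F)$;
- $q_k\big(U,V,(N_i,F_i)_{i\le k}\big)$ as $\bigwedge_{i\le k}\alpha(N_i,U,V,F_i)$, conjoined with $\beta$ when $k=3$.

Clauses $E1$ and $G1$–$G4$ hold by the definition of $\alpha$, and $G'$ holds by $\beta$. The valid implications

$$N\le0\wedge F=U\to\alpha(N,U,V,F),\qquad N\ge1\wedge\alpha(N-1,U+V,U,F)\to\alpha(N,U,V,F)$$

establish $E2$, $E3$, and every conjunct $\alpha$ in the head of a clause of $Q$.

It remains to derive $\beta$ from the body of a clause for $q_3$. Assume $s$. If $N_1\ge1$, then $\Delta=\{1,2,3\}$, and the formula $\beta$ of the body atom gives $F_3=F_1+F_2$. If $N_1=0$, then $\Delta=\{2,3\}$ and $F_1=U$. The body atom gives $\alpha(0,U+V,U,F_2)$ and $\alpha(1,U+V,U,F_3)$. Hence $F_2=U+V$ and $F_3=2U+V=F_1+F_2$. □

By Theorems 2 and 3, *Fib* is satisfiable. Together with Theorem 1, this proves Point 4 and completes the proof of the Main Theorem.

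## 5 Conclusions and Related Work

We have derived the correctness and the monotonicity of linearization from one commutation identity, and we have verified its strictness by hand. The transformation, the Main Theorem, and the Fibonacci example are due to DFPP. So is the idea of interpreting a new predicate by the conjunction that defines it. The theorem is about sets of clauses, and we have not revisited the preprocessing by which DFPP remove the interpreter.

The closest later work is that of De Angelis et al. (2018), who prove that arbitrary sequences of their unfold/fold rules preserve definable models. They maintain, rule by rule, an interpretation that is *tight* on the definitions, and our $D(I)$ is such an interpretation. For equisatisfiability they again invoke the theorem of Etalle and Gabbrielli (1996). General theorems of that kind must rule out circular foldings, which is usually done by placing well-founded measures on derivations (see Pettorossi and Proietti 2008). Our argument is confined to LIN and needs no such measure. Since LIN unfolds every body atom exactly once before folding, one step of $Q$ corresponds exactly to one step of $P$. A related product construction for Horn clauses is studied by Mordvinov and Fedyukovich (2017).

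The operator semantics goes back to van Emden and Kowalski (1976). Transferring iterates along a commuting square is a standard technique of abstract interpretation (Cousot and Cousot 1979), and it appears in Datalog optimization as the FGH-rule (Wang et al. 2022, Theorem 3.1). Showing non-definability by means of unbounded gaps is also standard. Our contribution is the observation that every run of LIN produces a commuting square, which yields both preservation results, together with the direct proofs of Theorems 1 and 3.

## Appendix

### Quantifiers in solutions

Read literally, the definitions of DFPP allow only conjunctions and disjunctions of linear equalities and inequalities in a solution. Under that reading Point 3 is false.

**Proposition 1.** *LIN may transform a set of clauses with a quantifier-free LA-solution into a set with none.*

*Proof.* Take the clauses

$$a(X,Y)\leftarrow X=2Y,\qquad p(X,Y)\leftarrow a(X,Y),\qquad \mathit{false}\leftarrow X=2Z+1,\ p(X,Y),\ p(X,W).$$

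They are solved by interpreting both $a(X,Y)$ and $p(X,Y)$ as $X=2Y$. Eliminating the equations between arguments by substitution, LIN introduces $\mathit{new}(X)\leftarrow a(X,Y),a(X,W)$ and derives

$$\mathit{new}(X)\leftarrow X=2Y,\ X=2W,\qquad\quad \mathit{false}\leftarrow X=2Z+1,\ \mathit{new}(X).$$

In every model $\mathit{new}$ is the set of even integers. But a quantifier-free constraint in the single variable $X$ has a constant truth value for all large $X$. □

### Encoding specifications

The Main Theorem does not depend on Theorem 1 of DFPP, which connects the clauses with partial correctness. That theorem needs an extra hypothesis.

In its setting, a set *Spec* of definite clauses defines a relation $f$ that is functional and is total on a precondition *pre*. The set *Aux* of the clauses of *Spec* with other head predicates does not mention $f$. The least model of a set *OpSem* of definite clauses gives the input-output relation $\rho$ of a deterministic program on the inputs satisfying *pre*. The set *PC* consists of *Aux*, *OpSem*, and, for each clause $f(\bar X,Y)\leftarrow c,B$ of *Spec*, the two goals

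$$\mathit{false}\leftarrow Y\gtrless Z,\ c,\ \rho(\bar X,Z),\ B[\rho/f].$$

The claim is that $\rho\subseteq f$ whenever *PC* is satisfiable.

For a counterexample, take the program `while (z<1) z=z; z=1; halt`, the precondition $X\ge0$, and the clauses

$$f(X,Y)\leftarrow X=0,\ Y=0,\qquad f(X,Y)\leftarrow X\ge1,\ f(X-1,Y).$$

Here $\rho=\{(x,1)\mid x\ge1\}$, so all goals hold. Yet $f$ is constantly $0$. The program diverges exactly on the input that would test the base case. The following condition, which the Fibonacci specification satisfies, excludes this situation.

**Proposition 2.** *Let $\Omega$ be the domain of $\rho$. Suppose that in every ground instance $f(\bar x,y)\leftarrow B$ of a clause of Spec with $\bar x\in\Omega$ and $B\subseteq M(\mathit{Spec})$, the atoms for $f$ in $B$ also have their inputs in $\Omega$. If PC is satisfiable, then $\rho\subseteq f$.*

*Proof.* Since *PC* is satisfiable, its goals hold in $M(\mathit{Aux}\cup\mathit{OpSem})$. We show that $f(\bar x,y)$ and $\bar x\in\Omega$ imply $\rho(\bar x,y)$, by induction on the stage at which $f(\bar x,y)$ enters $M(\mathit{Spec})$. Let $B$ be the body of the ground instance that derives it. By the assumption and the induction hypothesis, $B[\rho/f]$ holds in $M(\mathit{Aux}\cup\mathit{OpSem})$. Choose $z$ with $\rho(\bar x,z)$. The two goals force $y=z$, as required.

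Now let $\rho(\bar x,z)$ hold. Since $\bar x$ satisfies *pre*, we have $f(\bar x,y)$ for some $y$. Hence $\rho(\bar x,y)$, and $y=z$ by determinism. □
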